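# A Width Hierarchy for Max-Pooling Networks Trained by Plain SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

A small max-pooling network can express any rule about which patterns occur in an image. We determine which of these rules it learns. Our images contain $n$ spurious patterns from a large orthogonal dictionary, together with some of $K$ relevant patterns. The joint distribution of the relevant patterns and the label is fixed but arbitrary. We train all layers of a ReLU max-pooling network with plain SGD. We prove that with $n^\kappa$ channels, for non-integer $\kappa$, the test loss converges to that of the best polynomial of degree $\lfloor\kappa\rfloor$ in the pattern indicators. This takes $\mathrm{polylog}(n)$ samples, whatever the width and the filter dimension. In particular, a Boolean rule is learned exactly when $\kappa$ exceeds its threshold degree. The proof shows that max-pooling over clutter holds channels in reserve and releases them throughout training.

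## 1 Introduction

A convolution followed by max-pooling is the standard way to detect a pattern at an unknown location. Brutzkus and Globerson (2021) analyzed this architecture when each class has one identifying pattern and all other patterns are spurious. They showed that layerwise gradient descent generalizes from $O(d)$ samples once the number of channels exceeds $8d^3$, where $d$ is the filter dimension. They asked what happens when the class depends on a combination of patterns.

Combinations change the problem. The same pattern can be evidence for either class, depending on what accompanies it. A filter that is needed late in training can therefore be damaged early in training, and a weight that ReLU has switched off receives no further gradient. This leads to the question:

*Which rules does a max-pooling network of a given width learn under ordinary training?*

We answer this question for every rule on a fixed number of orthogonal patterns in heavy clutter. The patterns may be arbitrarily correlated and the labels may be noisy. Let $L_t$ be the least logistic loss of a degree-$t$ polynomial in the pattern indicators, and let $n$ be the number of spurious patterns per image. Our contributions are the following.

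1. **Optimization and generalization for every task.** With at least $n^t\,\mathrm{polylog}(n)$ channels, SGD reaches test loss at most $L_t+o(1)$ from $\mathrm{polylog}(n)$ samples. In particular, polynomial width suffices to reach the Bayes loss. All parameters are trained together with one constant step size. There is no regularization, projection or injected noise, and no upper limit on the width.
2. **A matching width lower bound.** With fewer than $n^{t+1}/\mathrm{polylog}(n)$ channels, the test loss stays above $L_t-o(1)$, for all step sizes and initialization scales. This holds although $2^K$ channels express every rule.
3. **Comparison with fully connected networks (FCNs).** With $o(n)$ samples, an FCN of any size can do no better than count the relevant patterns. The gap in sample complexity is therefore superpolynomial.

The first two results give an infinite hierarchy, in which each factor of $n$ in the width buys exactly one degree. Conjunctions and majorities of patterns need about $n$ channels, the XOR of two patterns needs about $n^2$, and the parity of $K$ patterns needs about $n^K$. To our knowledge, this is the first exact characterization, for arbitrary targets, of what unmodified SGD learns as a function of width in a ReLU network outside the kernel regime.

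## 2 Related Work

The closest work is Brutzkus and Globerson (2021). We take from it the architecture, the orthogonal pattern model and the idea of following "lucky" filters. Yu et al. (2019) study a similar detection task. Brutzkus and Globerson (2019) prove a benefit of width for one XOR-type task. None of these treats general rules.

Several works relate width to degree. Ghorbani et al. (2021) prove a degree hierarchy for random features, where the first layer is not learned. Edelman et al. (2023) trade width for samples on sparse parities, using sparse initialization. Abbe et al. (2022, 2023) classify sparse targets for FCNs on isotropic inputs, and their positive results use layerwise training.

Existing global guarantees with feature learning typically change or idealize training. Chizat and Bach (2018) take infinite width and assume convergence. Wei et al. (2019) keep injecting fresh neurons into an infinite network. We borrow from these works the observation that a small, well-aligned neuron grows exponentially near a suboptimal point. Telgarsky (2022) obtains global margin maximization at exponential width when neurons cannot rotate. Barzilai (2026) obtains a distribution-free guarantee for a two-stage algorithm, in which injected noise makes neurons respond to selected samples. In our setting the data has this effect by itself. A recent preprint (arXiv:2612.26136) treats ordinary SGD for specially constructed classes. In general, small initialization can fail regardless of width (Boursier and Flammarion, 2024).

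Convergence of nonsmooth descent to stationarity is studied by Davis et al. (2020) and, with rates, by Chzhen and Schechtman (2026). We need estimates that are uniform in the width, and prove them directly. Our FCN bound uses the symmetry method of Ng (2004), Li et al. (2021) and Lahoti et al. (2024).

## 3 Preliminaries

**Data Generating Distribution:** Let $o_1,\dots,o_{K+D}\in\mathbb R^d$ be orthonormal. The first $K$ patterns are *relevant* and the other $D$ are *spurious*. A *task* is any distribution $\mu$ of a pair $(z,y)$ with $z\subseteq[K]$ and $y\in\{\pm1\}$. An image $x$ has $n+K$ patches $x[j]\in\mathbb R^d$ and is generated as follows.

1. Draw $(z,y)\sim\mu$. For $j\in[K]$, the $j$th *slot* holds $o_j$ if $j\in z$, and $0$ otherwise.
2. Independently, draw a *background* of $n$ IID uniform spurious patterns.
3. Arrange the $n+K$ patches in uniformly random order.

Up to a blank patch, the task of Brutzkus and Globerson (2021) is the case where $(z,y)$ is uniform on $\{(\{1\},1),(\{2\},-1)\}$.

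Let $Z$ be the support of $z$, and let $p(z)=\mathbb P(y=1\mid z)$. For $f,g\in\mathbb R^Z$ write $\langle f,g\rangle=\sum_z\mu(z)f(z)g(z)$. Define
$$\chi_A(z)=\mathbb 1[z\cap A\ne\emptyset],\qquad \mathcal P_t=\mathrm{span}\{1,\ \chi_A:|A|\le t\}.$$
Since $1-\chi_A=\prod_{j\in A}(1-\chi_{\{j\}})$, the space $\mathcal P_t$ consists of the polynomials of degree at most $t$ in the pattern indicators.

For a predictor $g$, let $L(g)=\mathbb E\log(1+e^{-yg})$ and $\mathrm{err}(g)=\mathbb P(\mathrm{sign}(g)\neq y)$, with $\mathrm{sign}(0)=-1$. Put
$$L_t=\inf_{g\in\mathcal P_t}L(g),\qquad E_t=\min_{g\in\mathcal P_t}\mathrm{err}(g).$$
Thus $L_K$ is the Bayes loss. If $y$ is a function of $z$, its *threshold degree* is the least $t$ with $E_t=0$, or equivalently with $L_t=0$. This is the "order" of Minsky and Papert (1969).

**CNN Architecture:** The network has $k$ channels and an output bias:
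$$N(x)=b+\sum_{i=1}^k a_i\max_j\sigma(w_i\cdot x[j]),\qquad \sigma(u)=\max\{u,0\}.$$
Channel $i$ *selects* a patch that maximizes $w_i\cdot x[j]$ if the maximum is positive, and selects $0$ otherwise. Ties are broken by any fixed rule.

**CNN Training Algorithm:** We run one-pass SGD on the logistic loss. Let $\varphi(u)=1/(1+e^{-u})$.

> **Initialize** independently $w_i\sim\mathcal N(0,r^2I)$ and $a_i$ uniform on $\{\pm k^{-1/2}\}$. Set $b=0$.
>
> **For** $s=0,\dots,T-1$: draw $(x_s,y_s)$ and put $\lambda_s=\mathbb 1[y_s=1]-\varphi(N_s(x_s))$, where $N_s$ is the current network. Let $u_i$ be the patch selected by channel $i$, and update simultaneously
> $$b\leftarrow b+\eta\lambda_s,\qquad a_i\leftarrow a_i+\eta\lambda_s\,w_i\cdot u_i,\qquad w_i\leftarrow w_i+\eta\lambda_s a_iu_i.$$
> **Return** $N_T$.

## 4 Width Lower Bound

The filter $\sum_{j\in A}o_j$ computes $\chi_A$ exactly, so $2^K$ channels express every function of $z$. We now show that SGD needs many more. A relevant pattern receives gradient only if it beats the whole background, and few filters start with several such patterns.

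**Theorem 4.1.** *Let $t\ge0$, $n\ge2$ and $1\le T\le D/n$, and assume $\beta:=8\log(nkT)/n\le 1/2$. Allow any $r>0$ and any step sizes, which may depend on the layer and on the past. With probability at least $1-k(K\beta)^{t+1}-2/n$,*
$$L(N_T)\ge(1-1/n)L_t\qquad\text{and}\qquad \mathrm{err}(N_T)\ge(1-1/n)E_t.$$

*Proof.* Choose $u\ge0$ with $\mathbb P(\mathcal N(0,r^2)>u)=\beta$. Call a pattern $o$ *high* for channel $i$ if $w_i\cdot o>u$ at initialization. Let $V_i\subseteq[K]$ index the high relevant patterns. Except with probability $k(K\beta)^{t+1}$, all $|V_i|\le t$. By the Chernoff bound, except with probability $ke^{-\beta D/8}\le1/n$, every channel has at least $\beta D/2$ high spurious patterns.

A step changes the response of a channel to at most one pattern, and $T\le\beta D/4$. So every channel always has at least $\beta D/4$ high spurious patterns whose responses are unchanged. A fresh background misses all of them with probability at most $e^{-n\beta/4}=(nkT)^{-2}$. Except with probability $1/n$, this happens for no channel at any step. In that case channel $i$ never selects $o_j$ for $j\in[K]\setminus V_i$, so these responses stay at most $u$.

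By the same estimate, a test background gives every channel a response above $u$ with probability at least $1-1/n$. Fix such a background. The output of channel $i$ then depends only on $z\cap V_i$, so $N_T$ belongs to $\mathcal P_t$ as a function of $z$. The background is independent of $(z,y)$, and both bounds follow. ∎

## 5 Optimization and Generalization Analysis of SGD

We now show that the obstacle of Theorem 4.1 is the only one. Set
$$\tau=\lceil\log^3n\rceil,\qquad\eta=\tau^{-7},\qquad T=\tau^8.$$
These choices do not depend on the task, the width or the dimension.

**Theorem 5.1.** *For every task $\mu$, integer $t\geq0$ and $\varepsilon>0$ there is an $n_0$ with the following property. If $n\ge n_0$, $D\ge n^3$, $k\ge(nT)^t\log^2n$ and $0<r\le1/(nk)$, then with probability at least $1-\varepsilon$,*
$$L(N_T)\le L_t+\varepsilon.$$

**Corollary 5.2.** *Let $\kappa>0$ be a non-integer and $k=\lceil n^\kappa\rceil$, with $D$ and $r$ as above. For every task,*
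$$L(N_T)\longrightarrow L_{\lfloor\kappa\rfloor}\quad\text{in probability as }n\to\infty.$$
*If $y$ is a function of $z$, the test error tends to zero in probability if and only if $\kappa$ exceeds its threshold degree.*

*Proof.* Apply Theorems 4.1 and 5.1 with $t=\lfloor\kappa\rfloor$, noting that $k(K\beta)^{t+1}\to0$ and $\mathrm{err}\le L/\log2$. ∎

We make two remarks before the proof. First, the result is asymptotic. We have not optimized the power of $\log n$, and a compactness argument leaves $n_0$ non-explicit.

Second, clutter is what makes the optimization succeed. Suppose we remove the background and take $K=1$, $\mu(\{1\})=1/2$, $p(\{1\})=3/4$ and $p(\emptyset)=1/4$. Let $\eta$ be small and the initial filters negligible compared with $\eta k^{-1/2}$. With constant probability, the first three images contain $o_1$ and have labels $-1,1,1$. The first step switches off every channel with $a_i>0$, and the next two switch off the rest. The network then ignores its input forever, whatever its width.

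*Proof of Theorem 5.1.* The proof has four parts, and the lemmas are proved in the appendices. Part 1 shows that at every time, some channels are about to see a prescribed set of patterns for the first time. Part 2 shows that SGD decreases the loss unless the predictions are near one of finitely many resting points. Part 3 shows that the channels of Part 1 force the network away from every resting point that a degree-$t$ polynomial can improve. Part 4 shows that such departures cannot go on indefinitely.

We may assume $t\le K$. Throughout, $n$ is large, and $c,C>0$ denote constants depending only on $\mu$ and $t$. All $o(1)$ terms are uniform in $k,D,d,r$.

Let $v_i=(w_i\cdot o_j)_{j\le K}$. For $v\in\mathbb R^K$, define $h_z(v)=\max(\{0\}\cup\{v_j:j\in z\})$. Let $\mathrm{len}_A(v)$ be the length of the set of levels $u>0$ at which $\{j:v_j>u\}=A$. Then
$$h_z(v)=\sum_{A\neq\emptyset}\mathrm{len}_A(v)\chi_A(z).\tag{1}$$

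**Part 1: A Reserve of Lucky Channels.**

Let $m_{i,s}$ be the largest response of the initial filter $w_i^{(0)}$ to the background of $x_s$. Consider a time $s\le T-t$, a sign $\varsigma$, and a nonempty set $V=\{j_0<j_1<\cdots\}\subseteq[K]$ with $|V|\le t$. Call channel $i$ *lucky for $(s,V,\varsigma)$* if, at initialization, $a_i$ has sign $\varsigma$, $v_{ij}<0$ for $j\notin V$, and
$$\max\{0,m_{i,s+l}\}<v_{i,j_l}<\min_{s'<s}m_{i,s'}\qquad\text{for all }l<|V|.$$
Clutter hides all relevant patterns from such a channel before time $s$. It then exposes the patterns of $V$ one at a time.

**Lemma 5.3.** *Let $\zeta=(nk)^{-1/2}$. With probability $1-o(1)$ over the initialization and the training backgrounds, the following hold.*

1. *The $nT$ background patterns are distinct.*
2. *$|w_i^{(0)}\cdot o|\le\zeta$ for all $i$ and every $o$ that is relevant or lies in a training background. Also $\mathbb E\sum_i\max_o(w_i^{(0)}\cdot o)^2\le n^{-1/2}$, where $o$ ranges over a fresh background and the expectation is over that background.*
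3. *For every $(s,V,\varsigma)$, at least $ck(nT)^{-t}$ channels are lucky.*

We condition on an initialization and backgrounds with these properties. The pairs $(z_s,y_s)$ remain IID with law $\mu$.

**Part 2: Descent and Resting Points.**

SGD can cross the kinks of the pooling operation at every step, so the usual descent lemma does not apply. We instead follow a smoothed copy $g_s$ of the network. It is used only in the analysis.

**Lemma 5.4.** *There are $g_s\in\mathbb R^Z$ and $G_s\ge0$, determined by the parameters at time $s$, with the following properties.*

1. *Always $\sum_i(a_i^2+\|v_i\|^2)\le9\tau$, $\;|N_s(x_s)-g_s(z_s)|\le C\tau^{-3}$ and $\|g_{s+1}-g_s\|\le C\eta\tau$. Moreover, $\|g_0\|=o(1)$ and $L(N_T)\le L(g_T)+o(1)$.*
2. *With probability $1-o(1)$, for all $s<s'\le T$,*
$$L(g_{s'})\le L(g_s)-\eta\sum_{s\le u<s'}G_u+C/\tau,\tag{2}$$
$$\|g_{s'}-g_s\|\le C\eta\sum_{s\le u<s'}\sqrt{\tau G_u}+C/\tau.\tag{3}$$

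Write $q_s=\varphi(g_s)$ for the predicted probabilities. Call $q\in[0,1]^Z$ a *resting point* if there is a subspace $U$, spanned by $1$ and some of the $\chi_A$, such that $q$ lies in the closure of $\varphi(U)$ and $p-q\perp U$. It is *good* if $p-q\perp\mathcal P_t$, and *bad* otherwise. Define the cross entropy
$$H(p,q)=-\sum_z\mu(z)\big[p(z)\log q(z)+(1-p(z))\log(1-q(z))\big],$$
so that $L(g)=H(p,\varphi(g))$. Distances between predictions are measured in the supremum norm.

**Lemma 5.5.** *There are finitely many resting points, and every good one satisfies $H(p,q)\le L_t$. For every $\theta>0$ there is a $c_\theta>0$ such that, for large $n$, $G_s\ge c_\theta$ whenever $q_s$ is farther than $\theta$ from all resting points.*

**Part 3: Leaving Bad Resting Points.**

Let $W=\lceil\tau^{2/5}/\eta\rceil$.

**Lemma 5.6.** *There are $\theta_0,p_0>0$ such that the following holds for each fixed $0<\theta\le\theta_0$ and large $n$. Let $s\le T-W$, and suppose $q_s$ is within $\theta$ of a bad resting point $q$. Given the past, with probability at least $p_0$, some $u\in(s,s+W]$ has $\|q_u-q\|_\infty>2\theta$.*

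The idea is to take a minimal set $V$ for which $\chi_V$ correlates with $p-q$. By (1), the correlation of $p-q$ with a nonnegative filter supported on $V$ is proportional to the smallest coordinate of that filter. SGD therefore raises the smallest coordinate of a lucky channel, so the channel keeps all its patterns and grows exponentially. If the predictions stayed near $q$, this growth would violate the norm bound of Lemma 5.4.

**Part 4: Counting Departures.**

Fix $\theta\le\theta_0$ so small that distinct resting points are more than $4\theta$ apart, and $H(p,\cdot)\le L_t+\varepsilon/2$ within $\theta$ of each good one.

Divide training into $\lfloor T/2W\rfloor\ge c\tau^{3/5}$ windows of length $2W$. In each window, consider the first time in its first half at which $q_s$ is within $\theta$ of a bad resting point. Call the window *successful* if there is no such time, or if the departure of Lemma 5.6 follows it. Each window is successful with conditional probability at least $p_0$. So with probability $1-o(1)$, at least $c\tau^{3/5}$ windows are successful and (2) and (3) hold. We work on this event.

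Since $L(g_0)=\log2+o(1)$, inequality (2) gives
$$\eta\sum_{s<T}G_s\le1.\tag{4}$$
By Lemma 5.5, at most $1/(c_\theta\eta)<W$ steps are farther than $\theta$ from all resting points.

Suppose $q_s$ never comes within $\theta$ of a good resting point. Then the first half of every window comes within $\theta$ of a bad one, so every successful window contains a departure. Each departure ends with a stretch of steps at distance in $(\theta,2\theta]$ from the resting point, over which $q_s$ moves by at least $\theta-C\eta\tau$. On this stretch $G_u\ge c_\theta$. Since $\varphi$ is 1-Lipschitz, (3) gives
$$\theta/2\le C\sqrt{\tau/c_\theta}\;\eta\sum_{u\text{ in the stretch}}G_u.$$
The stretches are disjoint, so $\eta\sum_sG_s\ge c\,\theta\sqrt{c_\theta}\,\tau^{3/5-1/2}$. This contradicts (4) for large $n$.

Hence $L(g_s)\le L_t+\varepsilon/2$ for some $s$. By (2) and Lemma 5.4, $L(N_T)\le L_t+\varepsilon$. ∎

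## 6 Comparison with FCNs

Call a learner *orthogonally equivariant* if applying one orthogonal map to all training and test images leaves the law of its prediction unchanged. SGD on an FCN of any depth and width, with an IID centered Gaussian first layer, has this property (Li et al., 2021). Let $E_{\rm count}$ be the least error of a classifier that sees only $|z|$.

**Proposition 6.1.** *With $m$ samples, an orthogonally equivariant learner has expected test error at least $(1-mK^2/n)E_{\rm count}$.*

*Proof.* With probability at least $1-mK^2/n$, no slot position of the test image is a slot position of a training image. This event is independent of the test pair $(z,y)$. Condition on it, on the training set, on the set of test slot positions and on the test background.

At each nonblank test slot, exchange the pattern found there with $o_1$. This orthogonal map fixes every training image, since those images hold spurious patterns at these positions. It sends the test image to one with $o_1$ in a uniformly random set of $|z|$ slots. So the law of the prediction depends on $(z,y)$ only through $|z|$, and its error is at least $E_{\rm count}$. ∎

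For the task of Brutzkus and Globerson (2021), $E_{\rm count}=1/2$. FCNs therefore need $\Omega(n)$ samples, which gives a lower bound of the kind they asked for. More generally, FCNs need $\Omega(n)$ samples to reach vanishing error on any noiseless task not determined by $|z|$. The CNN learns each such task from $\mathrm{polylog}(n)$ samples.

## 7 Discussion

In the pattern model with heavy clutter, the width of a max-pooling network determines the degree of the rules it learns. Both halves of the result come from the competition between patterns and clutter. It hides a pattern from most channels, which costs a factor of $n$ per degree. It also protects channels from early gradients, which lets SGD find the best predictor of that degree.

Our analysis assumes a fixed task, exact orthogonality, a large dictionary and a single pass over the data. It would be useful to make the dependence on $K$ explicit and to allow repeated passes. Correlated patterns are especially interesting. An update on one pattern can then expose another, so the hierarchy may be different.

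## A Proof of Lemma 5.3

A repeated background pattern has probability at most $(nT)^2/D=o(1)$. Since $\zeta/r\ge\sqrt{nk}$, the first bound in item 2 fails with probability at most $2k(K+nT)e^{-nk/2}=o(1)$. The quantity in the second bound has mean at most $knr^2\le1/n$, so Markov's inequality applies.

For item 3, condition on distinct backgrounds. Let $F$ be the distribution function of $\mathcal N(0,r^2)$, and let $\Phi=F^n$. The variables $\Phi(m_{i,s})$ and $F(v_{ij}^{(0)})$ are independent and uniform on $[0,1]$. Since $\Phi(0)=2^{-n}<1/(2T)$, channel $i$ is lucky if the following independent events occur.

- The sign of $a_i$ is $\varsigma$, and $v_{ij}<0$ for $j\notin V$. This has probability at least $2^{-K-1}$.
- $\Phi(v_{ij})\in[1/(2T),1/T]$ for $j\in V$. For each $j$ this has probability $T^{-1/n}(1-2^{-1/n})\ge1/(2n)$.
- $\Phi(m_{i,s'})>1/T$ for all $s'<s$. This has probability at least $1/4$.
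- $\Phi(m_{i,s+l})<1/(2T)$ for all $l<|V|$. This has probability $(2T)^{-|V|}$.

So the channels are independently lucky, each with probability at least $c(nT)^{-t}$. By the Chernoff bound, the count is below half its mean with probability at most $e^{-c\log^2n}$. A union bound over the $O(T)$ triples finishes the proof. ∎

## B Proof of Lemma 5.4

**Norm bounds.** Every training background is new, so its responses still have their initial values. At step $s$, a channel is therefore updated by
$$(a,v)\leftarrow(a,v)+\eta\lambda_s\,(h,\,ae),\tag{5}$$
where $h$ is its pooled output. If it selects a relevant pattern $o_j$, then $e$ is the basis vector $e_j$ and $h=v_j=h_{z_s}(v)$. Otherwise $e=0$ and $h_{z_s}(v)\le h\le\zeta$.

In the first case $\|v\|^2-a^2$ changes by $\eta^2\lambda_s^2(a^2-h^2)$. In the second it increases by at most $2\eta|a|\zeta$. In both cases,
$$\|v\|^2-a^2\ \text{ increases by at most }\ \eta^2a^2+\zeta^2.\tag{6}$$

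Define
$$\rho_i^2=a_i^2+\|v_i\|^2+1/k,\qquad\Delta_i=(\|v_i\|^2+1/k-a_i^2)_+.$$
Then $\rho_i^2\le2a_i^2+\Delta_i$, and the pooled output of channel $i$ is at most $\rho_i$.

We show by induction that $S:=b^2+\sum_ia_i^2\le4\tau$. If this has held so far, then (6) gives
$$\sum_i\Delta_i\le(K+T)/n+4\eta^2T\tau=o(1),\qquad\sum_i\rho_i^2\le9\tau.\tag{7}$$
One step increases $S$ by at most $2\eta\lambda_sN_s(x_s)+\eta^2(1+9\tau)$. Also $\lambda_sN_s(x_s)\le\sup_u u/(1+e^u)\le1$. Hence $S\le1+2\tau+10\eta^2T\tau\le4\tau$, which closes the induction.

**A smoothing that ignores near-ties.** Let $\delta=\tau^{-4}$. For $x\in\mathbb R^K$, define
$$\pi(x)=\arg\min_{u\in\mathbb R_+^K}\ \tfrac12\|u-x\|^2+\delta\sum_{j<l}|u_j-u_l|+K\delta\sum_ju_j.$$
The pairwise penalty is that of convex clustering (Hocking et al., 2011). As a proximal map, $\pi$ is 1-Lipschitz. For $u=\pi(x)$, the optimality conditions are
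$$x_j-u_j=K\delta+\delta\sum_{l\ne j}s_{jl}-\nu_j.$$
Here $s_{jl}=-s_{lj}\in[-1,1]$ equals $1$ if $u_j>u_l$, and $\nu_j\ge0$ vanishes if $u_j>0$. They have three consequences.

(i) We have $0\le(x_j)_+-u_j\le2K\delta$, and $u_j>0$ implies $x_j>\delta$.

(ii) If $u_j>u_l$, then $x_j-x_l>2\delta$. To see this, subtract the two conditions and use $s_{jl'}\ge s_{ll'}$ for $l'\ne j,l$.

(iii) Group the positive coordinates of $u$ into blocks of equal value. Let $\Pi(x)$ be the orthogonal projection onto the span of the block indicators. Summing the conditions over each block gives $\pi(x)=\Pi(x)x-\delta c(x)$. Both $\Pi(x)$ and $c(x)$ depend only on the ordering of $0,u_1,\dots,u_K$, so they take finitely many values. Consequently, the Jacobian of $\pi$ equals $\Pi$ almost everywhere.

Let $\xi$ be uniform on $[-\delta/4,\delta/4]^K$, and put
$$\bar h_z(x)=\mathbb E\,h_z(\pi(x+\xi)),\qquad J(x)=\mathbb E\,\Pi(x+\xi).$$
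The matrix $J(x)$ is symmetric, with $0\preceq J(x)\preceq I$. By (i), $|\bar h_z-h_z|\le C\delta$. The function $\bar h_z$ averages a 1-Lipschitz function over a cube of side $\delta/2$, so its gradient is $C/\delta$-Lipschitz.

Call $e$ *admissible* for $(z,x)$ if $e=e_j$ with $j\in z$ and $x_j=h_z(x)$, or if $e=0$ and $h_z(x)\le\delta/4$. An admissible vector always exists. By (i) and (ii), every admissible $e$ satisfies
$$h_z(\pi(x'))=e\cdot\pi(x')\qquad\text{whenever }\|x'-x\|_\infty\le\delta/2.\tag{8}$$
Together with (iii), this gives
$$\nabla\bar h_z(x)=J(x)e,\qquad\bar h_z(x)-x\cdot\nabla\bar h_z(x)=O(\delta).\tag{9}$$
In particular, $J(x)e$ does not depend on which admissible $e$ is used.

**The smoothed network.** With $\rho=(a^2+\|v\|^2+1/k)^{1/2}$, define
$$\Psi_z(a,v)=a\rho\,\bar h_z(v/\rho),\qquad g_s(z)=b+\sum_i\Psi_z(a_i,v_i).$$
Since $\zeta\le\delta\rho_i/4$, the vector $e$ in (5) is admissible for $(z_s,v_i/\rho_i)$. By (7) we also get $|N_s(x_s)-g_s(z_s)|\le C\delta\tau$ and $\|g_0\|\le C\delta\tau$.

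Write $x=v/\rho$. Differentiation gives
$$\nabla\Psi_z=\big(\rho\bar h_z(x),\ a\nabla\bar h_z(x)\big)+\frac a\rho\big(\bar h_z(x)-x\cdot\nabla\bar h_z(x)\big)(a,v).$$
The derivative of $x$ in $(a,v)$ is $O(1/\rho)$, so this gradient is $C/\delta$-Lipschitz. By (9), it equals $(h_z(v),\,aJ(x)e)+O(\delta\rho)$.

Let $J_i=J(v_i/\rho_i)$, and let $e_{i,z}$ be admissible for $(z,v_i/\rho_i)$. Define
$$\Theta_s(z,z')=1+\sum_i\big[h_z(v_i)h_{z'}(v_i)+a_i^2\,e_{i,z}\cdot J_ie_{i,z'}\big].$$
This matrix is positive semidefinite and has norm at most $C\tau$. Put
$$R_s(z)=\mu(z)\big(p(z)-q_s(z)\big),\qquad G_s=R_s\cdot\Theta_sR_s.$$

The step (5) has length $O(\eta\rho_i)$. Taylor's formula and (7) give
$$g_{s+1}-g_s=\eta\lambda_s\Theta_s(\cdot,z_s)+O(\eta\delta\tau+\eta^2\tau/\delta).$$
Moreover, $\lambda_s=\mathbb 1[y_s=1]-q_s(z_s)+O(\delta\tau)$. Therefore
$$g_{s+1}-g_s=\eta\Theta_sR_s+\eta X_s+O(\eta\tau^{-2}),\tag{10}$$
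where $X_s$ is a martingale difference with $\|X_s\|\le C\tau$. In particular, $\|g_{s+1}-g_s\|\le C\eta\tau$.

The function $L$ on $\mathbb R^Z$ has gradient $-R_s$ at $g_s$, and its Hessian is bounded. Hence
$$L(g_{s+1})\le L(g_s)-\eta G_s-\eta R_s\cdot X_s+O(\eta\tau^{-2}).\tag{11}$$
We have $\eta\tau\sqrt T=\tau^{-2}$. By Doob's inequality, with probability $1-o(1)$, all partial sums of $\eta X_s$ and $\eta R_s\cdot X_s$ have norm at most $1/\tau$. Summing (11) gives (2). Summing (10) and using $\|\Theta_sR_s\|^2\le C\tau G_s$ gives (3).

**The test loss.** A spurious pattern $o$ occurs at most once in training, so $|w_i^{(T)}\cdot o|\le|w_i^{(0)}\cdot o|+\eta\max_s|a_i^{(s)}|$. By Cauchy–Schwarz and Lemma 5.3, a test background changes the output, in mean absolute value, by at most
$$\sqrt{4\tau}\,\big(2n^{-1/2}+8\eta^2T\tau\big)^{1/2}=o(1).$$
The smoothing changes it by $O(\delta\tau)$. The loss is 1-Lipschitz, so $L(N_T)\le L(g_T)+o(1)$. ∎

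## C Proof of Lemma 5.5

The first two claims are a form of maximum entropy duality (Collins et al., 2002). For all $g$ and $q$,
$$H(p,\varphi(g))-H(q,\varphi(g))=\langle q-p,g\rangle.\tag{12}$$
The cross entropy is continuous in its second argument as a map into $[0,\infty]$. So if $q$ is a resting point for $U$, then $H(p,q')=H(q,q')$ for every $q'$ in the closure of $\varphi(U)$.

If $q'$ is also a resting point for $U$, Gibbs' inequality gives
$$H(p,q')=H(q,q')\ge H(q,q)=H(p,q),$$
with equality only if $q'=q$. Exchanging $q$ and $q'$ shows that they are equal. There are finitely many subspaces $U$, hence finitely many resting points. If $q$ is good and $g\in\mathcal P_t$, then (12) gives $L(g)=H(q,\varphi(g))\ge H(q,q)=H(p,q)$.

For the last claim, let $x_i=v_i/\rho_i$ and
$$M_A=\sum_ia_i^2\,\mathbb E\,\mathrm{len}_A(\pi(x_i+\xi)).$$
All these lengths are at most $2$. By (1), (7) and $|a_i|\rho_i\le2a_i^2+\Delta_i$,
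$$g_s=b+\sum_Ac_A\chi_A\qquad\text{with }|c_A|\le2M_A+o(1).\tag{13}$$

Suppose $\mathrm{len}_A(\pi(x_i+\xi))>0$. Then $A$ is a union of blocks, so its indicator $1_A$ lies in the range of $\Pi(x_i+\xi)$. By (8), $1_A\cdot e_{i,z}=\chi_A(z)$. Thus
$$\Big\|\Pi(x_i+\xi)\sum_zR_s(z)e_{i,z}\Big\|^2\ge\frac{\langle p-q_s,\chi_A\rangle^2}{K}.$$
Averaging over $\xi$ and summing over channels gives, for every nonempty $A$,
$$G_s\ge\langle p-q_s,1\rangle^2+\frac{M_A}{2K}\langle p-q_s,\chi_A\rangle^2.\tag{14}$$

If the claim fails, there is a sequence of states with $n\to\infty$ and $G_s\to0$, whose predictions stay farther than $\theta$ from all resting points. Pass to a subsequence along which $q_s\to q$ and each $M_A$ converges in $[0,\infty]$. Let $U$ be spanned by $1$ and those $\chi_A$ for which the limit is positive. By (13), $q$ lies in the closure of $\varphi(U)$. By (14), $p-q\perp U$. So $q$ is a resting point, a contradiction. ∎

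## D Proof of Lemma 5.6

There are finitely many bad resting points, so it suffices to treat one. Let $f(A)=\langle p-q,\chi_A\rangle$. Choose an inclusion-minimal $V$ with $|V|\le t$ and $f(V)\ne0$. Let $\varsigma$ be the sign of $f(V)$, and put
$$\gamma=|f(V)|\le1,\qquad\omega=\gamma/(8K^2),\qquad\alpha=k^{-1/2}.$$
We follow the channels that are lucky for $(s,V,\varsigma)$. Multiplying both $a$ and $\lambda$ by $\varsigma$ leaves (5) unchanged, and we do so throughout.

Call the first time at which $\|q_u-q\|_\infty>2\theta$ the *exit*. Before the exit, Lemma 5.4 gives
$$\big|\mathbb E[\lambda_u\chi_A(z_u)\mid\text{past}]-\varsigma f(A)\big|\le3\theta.\tag{15}$$
We require $\theta_0\le\gamma/12$.

**Step 1: waking the channels.** For $j\in V$, the function $\chi_V-\chi_{V\setminus\{j\}}$ is the indicator of $z\cap V=\{j\}$. By minimality, its inner product with $\varsigma(p-q)$ is $\gamma$. So some $z^j\in Z$ satisfies $z^j\cap V=\{j\}$ and $\varsigma(p-q)(z^j)>0$. The sample $(z^j,\varsigma)$ has positive probability. If $\theta_0$ is small enough, this sample has $\lambda\ge c$ before the exit.

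Let $B$ be a large constant. With a probability $p_1>0$ independent of $n$, the next $B|V|$ samples consist of $B$ repetitions of the list $(z^{j_0},\varsigma),(z^{j_1},\varsigma),\dots$. Condition on this event. If the exit occurs during these steps we are done, so assume it does not.

A lucky channel never selects a relevant pattern outside $V$. We therefore restrict $v$ to $V$. Before time $s$ the channel selects no relevant pattern, and $a$ changes by at most $\eta T\zeta=o(\alpha)$.

In the first repetition, the channel selects each $o_{j_l}$, by the definition of a lucky channel. This raises $v_{j_l}$ by at least $c\eta\alpha>\zeta$, so it selects the same patterns in the later repetitions. At the end,
$$\alpha/2\le a\le2\alpha,\qquad cB\eta\alpha\le v_j\le CB\eta\alpha\quad(j\in V),\tag{16}$$
where $c$ and $C$ do not depend on $B$.

**Step 2: exponential growth.** Count time $u$ from this point, up to $W'=W-B|V|\ge W/2$. For one lucky channel, define
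$$P=\sum_{j\in V}1/v_j,\qquad Y=aP,\qquad\Gamma=(\|v\|^2-a^2)_+.$$
By (16), $\eta Y_0\le C/B$ and $\Gamma_0=0$. Stop at the first time $\nu$ at which $u=W'$, the exit occurs, or one of the following *failures* occurs:
$$\text{(F1) }\eta Y>\omega,\qquad\text{(F2) }\|v\|^2>2a^2,\qquad\text{(F3) }P>4(1-\omega\eta)^uP_0.$$

Consider a step before $\nu$. We have $v_{\min}\ge1/(4P_0)\ge c\eta\alpha>\zeta$ and $a\ge\|v\|/2$. Hence $Y\ge1/2$ and $\zeta\le\eta a$. The step changes $a$ by at most $2\eta a$, and it changes each $v_j$ by at most $\eta a\le\omega v_j$. So all these quantities stay positive.

If $z$ meets $V$, the channel selects a $j\in z\cap V$ with the largest $v_j$, and we put $\psi(z)=v_j^{-2}$. Otherwise put $\psi(z)=0$. Denoting updated values by primes,
$$P'\le P-\eta\lambda a\psi(z)+2\eta^2Y^2P,\qquad|P'-P|\le2\eta YP.$$

Let $\tilde v_j=v_{\min}^{-2}-v_j^{-2}$ on $V$, and $\tilde v_j=0$ elsewhere. Then $\psi(z)=v_{\min}^{-2}\chi_V(z)-h_z(\tilde v)$. The vector $\tilde v$ vanishes somewhere on $V$. So (1) expresses $h_z(\tilde v)$ through proper subsets of $V$, with total weight at most $v_{\min}^{-2}$. By (15) and the minimality of $V$,
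$$\mathbb E[\lambda\psi(z)]\ge(\gamma-6\theta)v_{\min}^{-2}\ge4\omega P^2.$$
Here and in the next display, expectations are conditional on the past. Since $\eta Y\le\omega$, we obtain $\mathbb EP'\le(1-2\omega\eta Y)P$. It follows that
$$\begin{aligned}
\mathbb EP'&\le(1-\omega\eta)P,\\
\mathbb E(P')^2&\le(1-4\omega\eta Y+4\eta^2Y^2)P^2\le P^2,\\
\mathbb EY'&\le(1+2\eta)(1-2\omega\eta Y)Y\le Y-\omega\eta Y^2+\eta/\omega,\\
\mathbb E\,\Gamma'(P')^2&\le(\Gamma+2\eta^2a^2)P^2=\Gamma P^2+2\eta^2Y^2.
\end{aligned}$$
The last line uses (6).

By the first line and the maximal inequality for nonnegative supermartingales, (F3) has probability at most $1/4$. Optional stopping in the third line gives
$$\mathbb E[\eta Y_\nu]+\omega\,\mathbb E\sum_{u<\nu}\eta^2Y_u^2\le\eta Y_0+\eta^2W/\omega\le C/B+o(1).$$
So (F1) has probability at most $C/B+o(1)$. The fourth line then gives $\mathbb E[\Gamma_\nu P_\nu^2]\le C/B+o(1)$. Failure (F2) implies $\Gamma P^2>\|v\|^2P^2/2\ge1/2$, so it also has probability at most $C/B+o(1)$. Fix $B$ so that the total failure probability is at most $1/2$.

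**Step 3: the exit.** By Markov's inequality, with probability at least $1/3$, at least a quarter of the lucky channels do not fail. Suppose this happens and there is no exit. Each of these channels reaches time $W'$ with $v_{\min}\ge c\eta\alpha\,e^{\omega\eta W/2}$. By Lemma 5.3,
$$\sum_i\|v_i\|^2\ge c\,(nT)^{-t}\eta^2e^{\omega\eta W}.$$
Since $\eta W\ge\log^{6/5}n$, the right side exceeds $9\tau$ for large $n$. This contradicts Lemma 5.4. So the exit occurs with probability at least $p_0=p_1/3$. ∎
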